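# Graphical Model Selection for Gaussian Time Series with Arbitrary Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to find the conditional independence graph of a $p$-dimensional stationary Gaussian time series whose spectral density matrix is only assumed to be nonsingular almost everywhere. No eigenvalue bound, autocorrelation decay, mixing rate or parametric model is imposed. Every such process has a finite memory length $L$, the window needed to reconstruct the innovations of a node from its neighborhood. For maximum degree $d$ and minimum partial coherence $\rho$, an explicit subspace method recovers the graph from $O\big(\rho^{-2}[dL+(d+\log(1/\rho))\log p]\big)$ samples. It also estimates all partial coherence functions. We prove a lower bound showing that, once $L$ is moderately large, the minimax sample size is $dL/\rho^2$ up to universal constants.

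## 1. Introduction

Graphical model selection (GMS) for a time series asks for its conditional independence graph (CIG) [2], given one record $\mathbf x[1],\dots,\mathbf x[N]$. Filtering each component separately changes neither the CIG nor the partial coherences on its edges. It can, however, make the spectrum arbitrarily ill-conditioned and the autocorrelation function (ACF) non-summable.

Nonparametric guarantees depend on exactly these features. Jung, Hannak and Görtz [1] analyze a graphical LASSO whose sample size is proportional to $\rho^{-2}\log p$, to the sixth power of the spectral condition number $U$, and to the squares of the number of edges and of the ACF width. The analyses in [3], [5]–[7] also rely on conditioning and ACF decay. The lower bound of [4] does not grow with the ACF width, a discrepancy raised in [3]. Tugnait [8] treats long memory by delay embedding, under a power-law bound on the moving average coefficients, and leaves open how long the embedding must be. For i.i.d. samples, Misra, Vuffray and Lokhov [9] showed that $O(d\rho^{-2}\log p)$ samples suffice regardless of conditioning.

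We give a finite-sample guarantee for every Gaussian time series with a nonsingular spectral density matrix (Theorem 3.3). The dynamics enter through a single number, the memory length, and its cost is added to the cost of the dimension rather than multiplied by it. This cost is optimal up to a universal constant (Theorem 5.1). Under an ACF moment condition as in [1], the dependence on $U$ becomes linear. For piecewise constant spectra it becomes essentially logarithmic, and a logarithm is necessary.

Our method combines the adversarial neighborhood test of [9] with canonical correlations of lagged data, a classical tool [10]. The step that replaces mixing is Proposition 3.2. It uses Gaussian isoperimetry [11] and Maurey's sampling argument [12] to show that large deviations of a stationary Gaussian record are carried by a few sinusoids.

*Notation.* We write $[n]=\{1,\dots,n\}$, $y[a{:}b]=(y[a],\dots,y[b])$ and $z=e^{-\imath2\pi\theta}$. Integrals without limits run over one period of $\theta$. The letters $C,c$ denote positive universal constants. The norm $\|\cdot\|$ is the Euclidean, spectral or mean-square norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We use two standard facts about a centered Gaussian vector $\mathbf g$ [11].

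- **(G1)** If $\operatorname{Cov}\mathbf g\preceq2\mathbf I$ and $\psi$ is $a$-Lipschitz, then $\operatorname{Var}\psi(\mathbf g)\le2a^2$, and $\psi(\mathbf g)\le\mathrm E\psi(\mathbf g)+2a\sqrt u$ with probability at least $1-e^{-u}$.
- **(G2)** If $\mathrm P\{\mathbf g\in\mathcal K\}\ge1/2$, then with probability at least $1-e^{-u}$ the vector $\mathbf g$ lies in $\mathcal K+\{\mathrm E\{\zeta\mathbf g\}:\zeta\text{ linear in }\mathbf g,\ \mathrm E\zeta^2\le2u\}$.

## 2. Problem Formulation

Let $\mathbf x[t]\in\mathbb R^p$ be a zero-mean stationary Gaussian process whose spectral density matrix (SDM) $\mathbf S(\theta)$ is positive definite almost everywhere. Put $\mathbf K=\mathbf S^{-1}$. The partial coherence of two nodes and its mean square are
$$\gamma_{ij}(\theta)=\frac{|K_{ij}(\theta)|}{\sqrt{K_{ii}(\theta)K_{jj}(\theta)}},\qquad \rho_{ij}^2=\int\gamma_{ij}^2 .$$
The edge set $\mathcal E$ of the CIG consists of the pairs $i\ne j$ with $\rho_{ij}>0$ [2]. Let $\mathcal N_i$ be the set of neighbors of $i$, and let $\mathcal B_i=\mathcal N_i\cup\{i\}$.

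**Assumption 2.1.** Every node has at most $d$ neighbors, for a known $d\ge1$.

**Assumption 2.2.** Every edge has $\rho_{ij}\ge\rho$, for a known $\rho\in(0,1]$.

Under the normalization $\mathbf S\succeq\mathbf I$ of [1], we have $\rho_{ij}^2\ge\int|K_{ij}|^2$. Assumption 2.2 is therefore weaker than the integral form of the corresponding assumption there.

A conjugate-symmetric row vector $\mathbf G(\theta)$ with $\int\mathbf G\mathbf S\mathbf G^H<\infty$ defines a filter acting on $\mathbf x$. Its output lies in the closed span of the components on which $\mathbf G$ is supported. Two outputs have cross-spectrum $\mathbf G\mathbf S\mathbf G'^H$.

An *innovation* $\xi_i[t]$ of node $i$ is the output of
$$\mathbf G_i=\varphi\,\mathbf K_{i,\cdot}/\sqrt{K_{ii}},$$
where the phase $\varphi(\theta)$ is any conjugate-symmetric function of modulus one. Since $\mathbf K\mathbf S=\mathbf I$, the following hold:

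- $\xi_i$ is standard white noise;
- $\xi_i$ is independent of the processes $(x_k)_{k\ne i}$;
- the cross-spectrum of $\xi_i$ and $\xi_j$ has modulus $\gamma_{ij}$.

We measure memory by the *window loss*
$$\eta(L)=\max_i\ \inf_\varphi\ \frac1L\sum_{t\in[L]}\operatorname{Var}\big\{\xi_i[t]\ \big|\ \mathbf x_{\mathcal B_i}[1{:}L]\big\}\in[0,1]. \tag{1}$$
This is the fraction of the innovation power that cannot be reconstructed inside a window of length $L$. It vanishes for i.i.d. samples.

**Proposition 2.3.** For every process as above, $\eta(L)\to0$ as $L\to\infty$, and $\eta(L')\le2\eta(L)$ for $L'\ge L$.

*Proof.* The filter $\mathbf G_i$ is supported on $\mathcal B_i$. Given $\epsilon>0$, there is thus a $k$ such that each $\xi_i[0]$ is within $\epsilon$ of the span of $\mathbf x_{\mathcal B_i}[-k{:}k]$. Stationarity gives $\eta(L)\le\epsilon^2+2k/L$. For the second claim, cover $[L']$ by $\lceil L'/L\rceil\le2L'/L$ subwindows of length $L$. ∎

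Hence the *memory length*
$$L_x=\min\{L:\eta(L)\le c_0\rho^2\}$$
is always finite. Here $c_0$ is a small universal constant, fixed in Corollary 3.4. Section 4 bounds the window loss for familiar classes of processes.

## 3. Residual Subspaces for Time Series

### 3.1 Extending neighborhood regression to subspaces

Fix a window length $L\le N$ and put $n=N-L+1$. For a record $y\in\mathbb R^N$, let $\operatorname{lag}(y)$ be the $n\times L$ matrix with rows $y[t{+}1{:}t{+}L]/\sqrt n$, $t=0,\dots,n-1$. Each sample appears at most $L$ times, so
$$\|\operatorname{lag}(y)\|_{\rm F}\le\sqrt{L/n}\,\|y\|. \tag{2}$$
Write $\mathbf X_k=\operatorname{lag}(x_k)$.

A *regressor set* $\mathcal A$ for node $i$ consists of at most $d$ other nodes and at most $s$ frequencies from the grid $\{f/(3N):f\in[3N]\}$. For such a set, or a union of two, define two orthogonal projectors on $\mathbb R^n$:

- $\mathbf P_{\mathcal A}$ projects onto the span of the columns of $\mathbf X_k$, for the nodes $k\in\mathcal A$, and of the vectors $(\cos2\pi\theta t)_t$ and $(\sin2\pi\theta t)_t$, for the frequencies $\theta\in\mathcal A$;
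- $\boldsymbol\Pi_{i|\mathcal A}$ projects onto the column space of $(\mathbf I-\mathbf P_{\mathcal A})\mathbf X_i$.

We keep only the subspace spanned by the residuals and discard their magnitudes. A disturbance of low rank then has a small effect, whatever its power.

To resolve frequency, let $I_b=[(b-1)/L,b/L)$ for $b\in[L]$, and let $\mathbf f(\theta)=(1,z,\dots,z^{n-1})^T$. For a matrix $\mathbf Y$ with $n$ columns, define $\boldsymbol\nu(\mathbf Y)\in\mathbb R^L$ by
$$\nu_b(\mathbf Y)=\Big(\int_{I_b}\|\mathbf Y\mathbf f(\theta)\|^2d\theta\Big)^{1/2}.$$
Parseval's identity and the triangle inequality give
$$\|\boldsymbol\nu(\mathbf Y)\|=\|\mathbf Y\|_{\rm F},\qquad\|\boldsymbol\nu(\mathbf Y)-\boldsymbol\nu(\mathbf Y')\|\le\|\mathbf Y-\mathbf Y'\|_{\rm F}. \tag{3}$$

### 3.2 Implementation

**Algorithm 1.** The inputs are the record and the parameters $d,L,s,\rho$.

**Step 1:** For each node $i$, choose a regressor set
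$$\widehat{\mathcal A}_i\in\operatorname*{argmin}_{\mathcal A}\ \max_{\mathcal A'}\ \|\boldsymbol\Pi_{i|\mathcal A}-\boldsymbol\Pi_{i|\mathcal A\cup\mathcal A'}\|_{\rm F},$$
where $\mathcal A'$ also ranges over regressor sets. Put $\widehat{\boldsymbol\Pi}_i=\boldsymbol\Pi_{i|\widehat{\mathcal A}_i}$.

**Step 2:** For $\theta\in I_b$, set $\hat\gamma_{ij}(\theta)=\nu_b(\widehat{\boldsymbol\Pi}_i\widehat{\boldsymbol\Pi}_j)$.

**Step 3:** Let $\widehat{\mathcal E}$ consist of the pairs $i\ne j$ for which
$$\int\hat\gamma_{ij}^2=\frac1L\operatorname{tr}\{\widehat{\boldsymbol\Pi}_i\widehat{\boldsymbol\Pi}_j\}\ge\rho^2/4 .$$

For $s=0$ this takes $p^{2d+1}\operatorname{poly}(d,N)$ operations, the same power of $p$ as in [9]. For $s>0$ the frequency sets must be enumerated as well.

### 3.3 Performance Analysis

Fix $\delta\in(0,1)$, put $\tau=\log(2p/\delta)$, and let $s\in\{0,\lceil\tau\rceil\}$. For any $\eta>\eta(L)$, define
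$$\varepsilon^2=\eta+\frac{d(L+\tau)}N+\begin{cases}\sqrt{\eta\tau/L},&s=0,\\[2pt](\tau/N)\log(e+N/\tau),&s=\lceil\tau\rceil.\end{cases} \tag{4}$$
We will show that $\int(\hat\gamma_{ij}-\gamma_{ij})^2\le C\varepsilon^2$. The left side never exceeds $2$, so we may assume $N\ge3L$. Then $n\ge2L$ and $n\ge N/2$.

Put $M=\eta L$, and choose the phases so that every sum in (1) is at most $M$. The truncation error
$$\mathbf w_i[t]=\xi_i[t{+}1{:}t{+}L]-\mathrm E\big\{\xi_i[t{+}1{:}t{+}L]\ \big|\ \mathbf x_{\mathcal B_i}[t{+}1{:}t{+}L]\big\}$$
is a stationary Gaussian process in $\mathbb R^L$ with $\mathrm E\|\mathbf w_i[t]\|^2\le M$. Let $\mathbf W_i$ have rows $\mathbf w_i[t]/\sqrt n$, $t=0,\dots,n-1$, and let $\boldsymbol\Xi_i=\operatorname{lag}(\xi_i)$. The coefficients of the conditional expectation do not depend on $t$. Therefore
$$\text{the columns of }\boldsymbol\Xi_i-\mathbf W_i\text{ lie in the span of the columns of }\mathbf X_k,\ k\in\mathcal B_i. \tag{5}$$

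*Smoothness of the partial coherence.* Fix $i\ne j$. Let $c[m]=\mathrm E\{\xi_i[m]\xi_j[0]\}$ and $\chi(\theta)=\sum_mc[m]z^m$, so that $|\chi|=\gamma_{ij}$.

**Proposition 3.1.** We have $\sum_m\min\{|m|,L\}\,c[m]^2\le4M$.

*Proof.* Work in the Hilbert space spanned by the process. Let $\mathcal P$ project onto the closed span of all $\xi_i[t]$, and $\mathcal Q$ onto the span of $\xi_i[1{:}L]$. The sum to be bounded equals
$$\sum_{t\in[L]}\|(\mathcal I-\mathcal Q)\mathcal P\xi_j[t]\|^2 .$$
Since $\mathcal P$ annihilates $x_k$ for $k\ne i$, it maps the span of $\mathbf x[1{:}L]$ onto a space $\mathcal U$ of dimension at most $L$.

Let $\hat\xi_k[t]=\mathrm E\{\xi_k[t]\mid\mathbf x_{\mathcal B_k}[1{:}L]\}$. We have $\mathcal P\hat\xi_i[t]\in\mathcal U$ and $\mathcal P\xi_i[t]=\xi_i[t]$. So the squared distances of $\xi_i[1],\dots,\xi_i[L]$ from $\mathcal U$ sum to at most $M$. The projector $\mathcal P_{\mathcal U}$ thus satisfies
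$$\|(\mathcal I-\mathcal Q)\mathcal P_{\mathcal U}\|_{\rm F}^2=\dim\mathcal U-\operatorname{tr}\{\mathcal Q\mathcal P_{\mathcal U}\}\le M .$$
The map $\mathbf a\mapsto\mathcal P\sum_ta_t\hat\xi_j[t]$ is a contraction from $\mathbb R^L$ into $\mathcal U$. Hence $\sum_t\|(\mathcal I-\mathcal Q)\mathcal P\hat\xi_j[t]\|^2\le M$. Since also $\sum_t\|\xi_j[t]-\hat\xi_j[t]\|^2\le M$, the triangle inequality finishes the proof. ∎

*Controlling the truncation error.* The process $\mathbf w_i$ may mix arbitrarily slowly, so $\|\mathbf W_i\|_{\rm F}$ need not concentrate, even for large $N$. It is well controlled once a few sinusoids are removed.

**Proposition 3.2.** With probability at least $1-e^{-u}$, for every integer $k\ge0$ there is a set $\Omega$ of at most $k$ grid frequencies with
$$\|(\mathbf I-\mathbf P_\Omega)\mathbf W_i\|_{\rm F}^2\le4M+\frac{16Mu}{k+1}. \tag{6}$$

*Proof.* By Markov's inequality, $\|\mathbf W_i\|_{\rm F}^2\le2M$ with probability at least $1/2$. By (G2), with the stated probability $\mathbf W_i=\mathbf W'+\mathbf W''$, where $\|\mathbf W'\|_{\rm F}^2\le2M$ and $\mathbf W''=\mathrm E\{\zeta\mathbf W_i\}$ for some linear $\zeta$ with $\mathrm E\zeta^2\le2u$.

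Let $\mathbf S_w$ be the SDM of $\mathbf w_i$. Since $\zeta$ is linear in $\mathbf w_i$, there is a function $\mathbf a(\theta)$ with
$$\mathrm E\zeta^2=\int\mathbf a^H\mathbf S_w\mathbf a,\qquad\mathrm E\{\zeta\mathbf w_i[t]\}=\int e^{\imath2\pi\theta t}\,\mathbf S_w\mathbf a .$$
By Cauchy–Schwarz,
$$\int\|\mathbf S_w\mathbf a\|\le\int(\operatorname{tr}\mathbf S_w)^{1/2}(\mathbf a^H\mathbf S_w\mathbf a)^{1/2}\le\sqrt{2Mu}.$$

We now pass to the grid. Let $v$ be $1/N$ times the convolution of the indicators of $\{0,\dots,2N-1\}$ and $\{-N+1,\dots,0\}$. It equals one on $\{0,\dots,N\}$ and is supported on $3N-1$ consecutive points. The length-$3N$ DFT of $v[t]e^{\imath2\pi\theta t}$ gives
$$e^{\imath2\pi\theta t}=\sum_f\kappa_f(\theta)e^{\imath2\pi ft/(3N)}\quad(0\le t\le N),\qquad\sum_f|\kappa_f(\theta)|\le\sqrt2 .$$
The inequality follows from Cauchy–Schwarz and Parseval, applied to the two indicators.

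Thus $\mathbf W''$ is a convex combination of complex matrices of Frobenius norm at most $2\sqrt{Mu}$, each having all columns proportional to one grid sinusoid. For $k\ge1$, the average of $k$ independent draws from this combination approximates $\mathbf W''$ with mean squared error at most $4Mu/k$. Take $\Omega$ from an outcome attaining this bound. For $k=0$, use $\|\mathbf W''\|_{\rm F}^2\le4Mu$. In both cases $\|(\mathbf I-\mathbf P_\Omega)\mathbf W''\|_{\rm F}^2\le8Mu/(k+1)$, and (6) follows. ∎

We apply (6) with $u=4\tau$. Each of the bounds (7), (8) and (11) below also fails with probability at most $e^{-4\tau}$ for a given node or pair. Since $4p^2e^{-4\tau}\le\delta$, they all hold simultaneously with probability at least $1-\delta$.

*Controlling the innovations.* Let $\mathcal A$ be a union of two regressor sets for node $i$. Then $\mathbf P_{\mathcal A}$ is independent of $\xi_i$ and has rank at most $2dL+4s$. Conditionally on the other components,
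$$\mathrm E\|\mathbf P_{\mathcal A}\boldsymbol\Xi_i\|_{\rm F}^2\le L(2dL+4s)/n .$$
The logarithm of the number of such sets is at most $2d\log p+Cs\log(e+N/\tau)$. By (2), (G1) and a union bound,
$$\max_{\mathcal A}\|\mathbf P_{\mathcal A}\boldsymbol\Xi_i\|_{\rm F}^2\le CL\varepsilon^2. \tag{7}$$

Next put $\boldsymbol\Xi=(\boldsymbol\Xi_i,\boldsymbol\Xi_j)$, $\widehat{\boldsymbol\Gamma}=\boldsymbol\Xi^T\boldsymbol\Xi$ and
$$\boldsymbol\Gamma=\mathrm E\widehat{\boldsymbol\Gamma}=\begin{pmatrix}\mathbf I&\boldsymbol\Gamma_{ij}\\\boldsymbol\Gamma_{ij}^T&\mathbf I\end{pmatrix}.$$
The SDM of $(\xi_i,\xi_j)$ has eigenvalues $1\pm\gamma_{ij}\in(0,2)$. Hence $\boldsymbol\Gamma\succ0$, and (G1) applies to the record of this pair.

Let $D$ be the Frobenius distance from $\boldsymbol\Xi$ to the set $\{\mathbf Z:\mathbf Z^T\mathbf Z=\boldsymbol\Gamma\}$. Then
$$D\le\|\widehat{\boldsymbol\Gamma}^{1/2}-\boldsymbol\Gamma^{1/2}\|_{\rm F}\le\|(\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\boldsymbol\Gamma^{-1/2}\|_{\rm F}.$$
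The first inequality uses the polar decomposition of $\boldsymbol\Xi$. For the second, use the eigenbasis of $\widehat{\boldsymbol\Gamma}$ on the left, that of $\boldsymbol\Gamma$ on the right, and $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$.

Each entry of the last matrix is a centered time average of a product $a[t]b[t]$, where $a$ is standard white noise and $b$ is jointly stationary with unit variance. By Isserlis' formula and Bessel's inequality, its variance is at most
$$\frac1n\Big(1+\sum_m\big(\mathrm E\{a[m]b[0]\}\big)^2\Big)\le\frac2n .$$
So $\mathrm ED^2\le8L^2/n$. By (2) and (G1), there is a matrix $\mathbf Z=(\mathbf Z_i,\mathbf Z_j)$ with
$$\mathbf Z^T\mathbf Z=\boldsymbol\Gamma,\qquad\|\boldsymbol\Xi-\mathbf Z\|_{\rm F}^2\le CL(L+\tau)/n\le CL\varepsilon^2. \tag{8}$$
In particular, $\mathbf Z_i$ and $\mathbf Z_j$ each have orthonormal columns.

*Upper bounding the subspace error.* If $s=\lceil\tau\rceil$, take $k=s$ in (6) and set $\mathcal A^*=\mathcal N_i\cup\Omega$. If $s=0$, take $k=\lfloor\sqrt{M\tau}\rfloor$ and set $\mathcal A^*=\mathcal N_i$.

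Let $\mathcal A=\mathcal A^*\cup\mathcal A'$ for any regressor set $\mathcal A'$. The matrix $(\mathbf I-\mathbf P_{\mathcal A})\mathbf P_\Omega\mathbf W_i$ vanishes in the first case and has rank at most $2k\le2L\varepsilon^2$ in the second. In both cases the right side of (6) is at most $CL\varepsilon^2$.

Write $\boldsymbol\Pi=\boldsymbol\Pi_{i|\mathcal A}$. By (5), the columns of $(\mathbf I-\mathbf P_{\mathcal A})(\boldsymbol\Xi_i-\mathbf W_i)$ lie in the range of $\boldsymbol\Pi$. Therefore
$$(\mathbf I-\boldsymbol\Pi)\mathbf Z_i=(\mathbf I-\boldsymbol\Pi)\big[(\mathbf Z_i-\boldsymbol\Xi_i)+\mathbf P_{\mathcal A}\boldsymbol\Xi_i+(\mathbf I-\mathbf P_{\mathcal A})\mathbf W_i\big].$$
By (6)–(8), this matrix is within squared Frobenius distance $CL\varepsilon^2$ of a matrix of rank at most $2L\varepsilon^2$. All its singular values are at most one. The Eckart–Young theorem thus gives $\|(\mathbf I-\boldsymbol\Pi)\mathbf Z_i\|_{\rm F}^2\le CL\varepsilon^2$. Since $\boldsymbol\Pi$ has rank at most $L$,
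$$\|\boldsymbol\Pi-\mathbf Z_i\mathbf Z_i^T\|_{\rm F}^2\le2\|(\mathbf I-\boldsymbol\Pi)\mathbf Z_i\|_{\rm F}^2\le CL\varepsilon^2=:\Delta^2 .$$

The objective of Step 1 is therefore at most $2\Delta$ at $\mathcal A^*$, and hence also at $\widehat{\mathcal A}_i$. Testing $\widehat{\mathcal A}_i$ against $\mathcal A'=\mathcal A^*$ yields
$$\|\widehat{\boldsymbol\Pi}_i-\mathbf Z_i\mathbf Z_i^T\|_{\rm F}\le3\Delta, \tag{9}$$
and likewise for $j$.

*From subspaces to coherences.* By (8) and (9), the product $\widehat{\boldsymbol\Pi}_i\widehat{\boldsymbol\Pi}_j$ is within $C\sqrt L\varepsilon$ of $\mathbf Z_i\boldsymbol\Gamma_{ij}\boldsymbol\Xi_j^T$ in Frobenius norm. Left multiplication by $\mathbf Z_i$ does not change $\boldsymbol\nu$. So (3) gives
$$\|\boldsymbol\nu(\widehat{\boldsymbol\Pi}_i\widehat{\boldsymbol\Pi}_j)-\boldsymbol\nu(\boldsymbol\Gamma_{ij}\boldsymbol\Xi_j^T)\|^2\le CL\varepsilon^2. \tag{10}$$

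The process $y[t]=\sum_mc[m]\xi_j[t-m]$ has spectrum $\gamma_{ij}^2\le1$. Put $\mathbf Y=\operatorname{lag}(y)^T$ and $\bar\nu_b=(\mathrm E\,\nu_b(\mathbf Y)^2)^{1/2}$. By Proposition 3.1,
$$\mathrm E\|\mathbf Y-\boldsymbol\Gamma_{ij}\boldsymbol\Xi_j^T\|_{\rm F}^2=\sum_m\min\{|m|,L\}c[m]^2\le4M .$$
By (2), (3) and (G1),
$$\mathrm E(\nu_b(\mathbf Y)-\bar\nu_b)^2\le2\operatorname{Var}\nu_b(\mathbf Y)\le4L/n .$$
Thus $\|\boldsymbol\nu(\boldsymbol\Gamma_{ij}\boldsymbol\Xi_j^T)-\bar{\boldsymbol\nu}\|$ has mean at most $2\sqrt M+2L/\sqrt n$. It is $\sqrt{L/n}$-Lipschitz in the record of $\xi_j$, so (G1) gives
$$\|\boldsymbol\nu(\boldsymbol\Gamma_{ij}\boldsymbol\Xi_j^T)-\bar{\boldsymbol\nu}\|^2\le CL\varepsilon^2. \tag{11}$$
Let $\bar\gamma$ be the step function equal to $\bar\nu_b$ on $I_b$. Then (10) and (11) imply $\int(\hat\gamma_{ij}-\bar\gamma)^2\le C\varepsilon^2$.

It remains to bound the bias. The number $\bar\nu_b^2$ is the mean of $|\chi(\theta'+\vartheta)|^2$, where $\theta'$ is uniform on $I_b$ and $\vartheta$ is drawn independently from the Fejér density $\Phi_n(\vartheta)=n^{-1}|\sum_{t=0}^{n-1}e^{\imath2\pi\vartheta t}|^2$. For $\theta\in I_b$, the triangle inequality gives
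$$(\bar\nu_b-\gamma_{ij}(\theta))^2\le\mathrm E|\chi(\theta'+\vartheta)-\chi(\theta)|^2 .$$
Define
$$\omega(\vartheta)=\int|\chi(\theta+\vartheta)-\chi(\theta)|^2d\theta=\sum_mc[m]^2|1-e^{\imath2\pi m\vartheta}|^2 .$$
Integrating over $\theta$ and using Proposition 3.1 once more,
$$\int(\bar\gamma-\gamma_{ij})^2\le2\int\Phi_n\,\omega+4\max_{|\vartheta|\le1/L}\omega(\vartheta)\le C\sum_m\min\{|m|/L,1\}c[m]^2\le C\eta .$$

*The main result.* The estimator does not depend on $\eta$, so we may let $\eta$ decrease to $\eta(L)$. We have proved the following.

**Theorem 3.3.** Let $\mathbf x$ be any zero-mean stationary Gaussian process with an almost everywhere nonsingular SDM, satisfying Assumption 2.1. Let $L\le N$ and $s\in\{0,\lceil\tau\rceil\}$. With probability at least $1-\delta$, Algorithm 1 achieves
$$\max_{i\ne j}\int(\hat\gamma_{ij}-\gamma_{ij})^2\le C\varepsilon^2,$$
where $\varepsilon^2$ is given by (4) with $\eta=\eta(L)$.

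**Corollary 3.4.** Suppose Assumption 2.2 holds as well. Run Algorithm 1 with $L=\lfloor c_0\rho^2N/d\rfloor$ and $s=\lceil\tau\rceil$. Then $\mathrm P\{\widehat{\mathcal E}\ne\mathcal E\}\le\delta$ whenever
$$N\ge\frac C{\rho^2}\Big[dL_x+\big(d+\log(1/\rho)\big)\log\frac{2p}\delta\Big]. \tag{12}$$
With $s=0$, the same holds whenever $N\ge Cd\rho^{-2}(L_x+\tau/\rho^2)$.

*Proof.* For $C$ large we have $L\ge L_x$, so $\eta(L)\le2c_0\rho^2$ by Proposition 2.3. When $s=0$ we also have $L\ge\tau/\rho^2$. Choosing first $c_0$ small and then $C$ large makes every term of (4) as small a multiple of $\rho^2$ as we wish. Theorem 3.3 then gives $|(\int\hat\gamma_{ij}^2)^{1/2}-\rho_{ij}|<\rho/2$ for all pairs. ∎

The algorithm does not need to know $L_x$. For i.i.d. samples, Theorem 3.3 with $L=1$ and $s=0$ recovers the order $d\rho^{-2}\log p$ of [9].

## 4. Examples

A bound $L\eta(L)\le M$ valid for all $L$ implies $L_x\le\lceil M/(c_0\rho^2)\rceil$.

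**Proposition 4.1.** Let Assumption 2.1 hold. In (a)–(c), assume $\mathbf I\preceq\mathbf S\preceq U\mathbf I$.

(a) If the ACF $\mathbf R[m]$ has finite moment $\mu=\sum_m|m|\max_{k,l}|R_{kl}[m]|$, then $L\eta(L)\le3dU\mu$.

(b) Apply the fractional filter $(1-z)^{-\alpha_k}$, with $|\alpha_k|<1/2$, to each component $x_k$. The resulting process has the same partial coherences, and its window loss $\eta'$ satisfies $L\eta'(L)\le2L\eta(L)+8dU\log(eL)$.

(c) If $\mathbf S$ is constant on each of $J$ arcs partitioning the frequency circle, then $L\eta(L)\le CJ\log(2L)\log(4UL)$. The phase $\varphi=1$ achieves this bound.

(d) If each entry of $\mathbf K$ is a ratio of polynomials in $z$ of degree at most $m$, then $L\eta(L)\le2(d+1)m$.

*Proof.* (a) Take $\varphi=1$ and write $\mathcal B=\mathcal B_i$. The row $\mathbf k=\mathbf K_{i,\mathcal B}$ is the row of $\mathbf S_{\mathcal{BB}}^{-1}$ indexed by $i$, and $\|\mathbf k\|^2\le K_{ii}$. With primes denoting derivatives,
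$$\|\mathbf S'_{\mathcal{BB}}\|\le\Lambda:=2\pi(d+1)\mu,\qquad\|\mathbf k'\|\le\Lambda\|\mathbf k\|,\qquad|K_{ii}'|\le\Lambda K_{ii}.$$
Hence $\|\mathbf G_i\|\le1$ and $\|\mathbf G_i'\|\le3\Lambda/2$. Truncate the impulse response $\mathbf G_i[m]$ to the window. The sum in (1) is then at most
$$U\sum_m|m|\,\|\mathbf G_i[m]\|^2\le\frac U{2\pi}\Big(\int\|\mathbf G_i\|^2\int\|\mathbf G_i'\|^2\Big)^{1/2}\le\frac32(d+1)U\mu .$$

(b) Componentwise filtering preserves the partial coherences and the set of innovations. Fractionally integrated standard white noise has partial autocorrelations $\phi_l=\alpha/(l-\alpha)$ [14], so $|\phi_l|\le1/l$. Its input at time $t$ is therefore recovered from its samples at times $1,\dots,t$ with mean squared error
$$1-\prod_{l\ge t}(1-\phi_l^2)\le2/t .$$
The same coefficients recover $x_k[t]$ from the filtered component with mean squared error at most $2U/t$.

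The regression matrix of $\xi_i[1{:}L]$ on $\mathbf x_{\mathcal B_i}[1{:}L]$ has norm at most one, because $\mathbf S\succeq\mathbf I$. Applying it to the recovered samples adds an error of total variance at most $2(d+1)U\log(eL)$. The claim follows from the triangle inequality.

(c) Let $\mathbf C\preceq\mathbf I$ be the covariance of $\xi_i[1{:}L]$ given $\mathbf x_{\mathcal B_i}[1{:}L]$. For an arc $I$, define the prolate matrix $\mathbf T_I$ by
$$\mathbf a^H\mathbf T_I\mathbf a=\int_I\Big|\sum_{t\in[L]}a_te^{\imath2\pi\theta t}\Big|^2d\theta .$$
Approximate $\mathbf G_i$ by its constant value on $I$. Since $\|\mathbf G_i\|\le1$, this gives $\mathbf C\preceq4U(\mathbf I-\mathbf T_I)$. The matrices $\mathbf T_I$ sum to $\mathbf I$, so in terms of their eigenvalues $\lambda_{I,l}$,
$$\operatorname{tr}\mathbf C=\sum_I\operatorname{tr}\{\mathbf C\mathbf T_I\}\le\sum_{I,l}\lambda_{I,l}\min\{1,4U(1-\lambda_{I,l})\}.$$
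For $\epsilon\le1/4$, an $L\times L$ prolate matrix has at most $C\log(2L)\log(1/\epsilon)$ eigenvalues in $(\epsilon,1-\epsilon)$ [15]. Take $\epsilon=1/(4UL)$. The remaining eigenvalues contribute at most one per arc.

(d) By the Fejér–Riesz theorem, $K_{ii}$ is the squared modulus of a real rational function of degree at most $m$. With the corresponding phase, the entries of $\mathbf G_i$ have degree at most $2m$. Clearing denominators gives an identity $a*\xi_i=\sum_{k\in\mathcal B_i}b_k*x_k$, with $a\ne0$ and all polynomials of degree at most $2(d+1)m$. So at least $L-2(d+1)m$ linearly independent combinations of $\xi_i[1{:}L]$ are determined by the window. The matrix $\mathbf C\preceq\mathbf I$ therefore has rank, and hence trace, at most $2(d+1)m$. ∎

Under (a), a sample size of order
$$d^2U\mu\,\rho^{-4}+\big(d+\log(1/\rho)\big)\rho^{-2}\log(2p/\delta)$$
suffices. Neither the number of edges nor a compatibility constant appears, and $U$ and $\mu$ do not multiply $\log p$. Cases (b) and (c) allow non-summable ACFs, and the bound in (b) is uniform up to the boundary of stationarity.

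## 5. Lower Bounds

Consider all processes in dimension $p$ that satisfy Assumptions 2.1 and 2.2 and have $L_x\le L$. Let $N^*$ be the least sample size for which some estimator of $\mathcal E$ has error probability at most $1/4$ on this class.

**Theorem 5.1.** Let $d\ge2$, $p\ge2(d+1)$, $\rho\le1/5$ and $L\ge C\rho^{-2}\log^2(dL)$. Then
$$N^*\ge\frac{c\,d}{\rho^2}\Big(L+\frac{\log(p/d)}{\log d}\Big).$$
If moreover $L\ge\log(1/\rho)\log p$, then
$$c\,dL/\rho^2\le N^*\le C\,dL/\rho^2 .$$

*Proof.* The upper bound follows from (12). Put $\beta=2\rho^2$ and let $h$ be the ideal low-pass filter with passband $[-\beta,\beta]$. We prove the two terms of the lower bound separately.

*The term $dL/\rho^2$: construction.* We place an edge in the passband and let $d-1$ other nodes mask it.

Let $q=\lfloor L/2\rfloor$. Choose distinct frequencies $\theta_{k,l}\in(0,\beta)$ for $3\le k\le d+1$ and $l\in[q]$. For $r\in(0,1)$, let $x_3,\dots,x_{d+1}$ be independent with ACFs
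$$r^{|m|}\sum_{l\in[q]}\cos(2\pi\theta_{k,l}m).$$
Their spectra satisfy $S_k\ge(1-r)/2$. Let $v$, $x_2$ and $x_{d+2},\dots,x_p$ be further independent standard white noises. For $\sigma\in\{0,1\}$, set
$$x_1=\sum_{k=3}^{d+1}H_k*x_k+y,\qquad y=\sigma\,h*x_2+v,\qquad H_k=\frac1{1-r}+\lambda\sum_{l=0}^{2q-1}g_{k,l}z^l .$$
The parameters $g_{k,l}$ have independent standard Gaussian priors.

*Membership in the class.* Fix $\lambda$ and let $r\to1$. The limits in this part are uniform for bounded $(g_{k,l})$. On the first $d+1$ nodes,
$$\mathbf K=\mathbf a^H\mathbf a+\operatorname{diag}(0,1,S_3^{-1},\dots,S_{d+1}^{-1}),\qquad\mathbf a=(1,-\sigma h,-H_3,\dots,-H_{d+1}).$$
The CIG is a clique on these nodes if $\sigma=1$. If $\sigma=0$, node 2 drops out of the clique.

We have $\gamma_{kl}^2=\pi_k\pi_l$, where $\pi_k=|a_k|^2/K_{kk}$. Here $\pi_1=1$ and $\pi_2=\sigma h/2$. For $k\ge3$, we have $|H_k|^2S_k\to\infty$ and hence $\pi_k\to1$, uniformly in $\theta$. Every edge thus has $\rho_{kl}^2\ge\beta-o(1)>\rho^2$.

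Next we bound $\eta(L)$. With $\varphi=1$, the innovations of nodes 1 and 2 are those of the pair $(y,x_2)$. This pair does not depend on $r$, and its SDM is constant on two arcs with bounded condition number. By Proposition 4.1(c), after rescaling, its innovations are recovered from its windows with total error at most $C\log^2(2L)$. For $3\le k\le d+1$, a suitable phase gives $\|\xi_k[t]-\xi_1[t]\|\to0$, since $\gamma_{1k}\to1$.

It remains to recover $y[1{:}L]$ from the windows of $x_1,x_3,\dots,x_{d+1}$. This requires finitely many earlier samples of $x_3,\dots,x_{d+1}$, with coefficients independent of $r$. At $r=1$, each $x_k$ is a sum of $q$ sinusoids and obeys a reversible linear recursion of order $2q\le L$. By continuity of the ACF, that recursion recovers the earlier samples with error tending to zero. Hence
$$\limsup_{r\to1}L\eta(L)\le C\log^2(2L)<c_0\rho^2L .$$
For both values of $\sigma$, the prior probability of the class therefore tends to one.

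*Indistinguishability.* Reveal the entire processes $x_2,\dots,x_p$, whose law does not depend on $\sigma$ or on the $g_{k,l}$. After averaging over the prior, the record of $x_1$ is conditionally Gaussian with covariance $\mathbf I+\lambda^2\mathbf V\mathbf V^T$. The $Q=2q(d-1)$ columns of $\mathbf V$ are the delayed records of $x_3,\dots,x_{d+1}$. The two conditional means differ by the record of $h*x_2$.

Taking $\mathbf f(\theta)$ now of length $N$, the Kullback–Leibler divergence between the two mixtures is at most
$$\frac12\,\mathrm E\int_{-\beta}^\beta\mathbf f(\theta)^H(\mathbf I+\lambda^2\mathbf V\mathbf V^T)^{-1}\mathbf f(\theta)\,d\theta. \tag{13}$$
The integrand is a bounded continuous function of $\mathbf V$. At $r=1$, the invertibility of Vandermonde matrices shows that the columns of $\mathbf V$ almost surely span the complex space $\mathcal V$ generated by the vectors $\mathbf f(\pm\theta_{k,l})$. Letting $r\to1$ and then $\lambda\to\infty$, (13) tends to
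$$\frac12\int_{-\beta}^\beta\operatorname{dist}^2(\mathbf f(\theta),\mathcal V)\,d\theta .$$

Polynomial interpolation of $\mathbf f$ at the $Q$ points $\pm\theta_{k,l}$ yields an element of $\mathcal V$. For $|\theta|\le\beta$, the error in each entry is at most
$$\frac{(2\pi N)^Q(2\beta)^Q}{Q!}\le\Big(\frac{4\pi eN\beta}Q\Big)^Q .$$
If $N\beta\le Q/(8\pi e)$, the limit of (13) is thus at most $N\beta4^{-Q}<0.01$.

Choose $\lambda$ large and then $r$ close to one. By Pinsker's inequality, the mixtures are within $0.1$ in total variation. Every estimator then errs with probability greater than $1/4$ on some member of the class. Since $Q\ge dL/4$, this proves $N^*\ge c\,dL/\rho^2$.

*The term in $\log p$.* We confine a clique ensemble of the type used in [13] to the passband. For each $\mathcal B\subseteq[p]$ of size $d+1$, let
$$\mathbf K=\mathbf I+h\,\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B}^T .$$
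The CIG is the clique on $\mathcal B$, with $\rho_{ij}^2=\beta/2=\rho^2$. The SDM is constant on two arcs and has condition number $d+2$. Proposition 4.1(c) gives $L_x\le L$.

Let $\mathbf T$ be the $N\times N$ prolate matrix of the passband. Its eigenvalues $\lambda_l$ lie in $[0,1]$ and sum to $2N\beta$. The covariance of the record has the eigenvalues $1-\frac{d+1}{d+2}\lambda_l$, and all its other eigenvalues equal one. By convexity, the divergence from white noise is at most
$$-\frac12\sum_l\log\Big(1-\frac{d+1}{d+2}\lambda_l\Big)\le N\beta\log(d+2).$$
Fano's inequality now requires $N\beta\log(d+2)\ge\frac34\log\binom p{d+1}-\log2$, which gives the second term. ∎

By Proposition 4.1(c), the sample size for piecewise constant spectra grows like $\log U$, up to powers of $\log\log U$. In contrast to the i.i.d. case, this dependence cannot be removed.

**Proposition 5.2.** Let $\rho\le1/5$ and $U\ge3$. Consider bivariate processes satisfying Assumption 2.2 whose SDM is constant on two arcs, with eigenvalues in $[1/3,U]$. Error probability at most $1/4$ on this class requires $N\ge c\rho^{-2}\log U$.

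*Proof.* Keep $\beta$, $h$ and $\mathbf T$ as above. Let $x_2$ be standard white noise and $x_1=\sigma h*x_2+v$, where $v$ is independent of $x_2$ with spectrum $h+U(1-h)$. Both choices of $\sigma$ belong to the class, and their graphs differ.

We use the trigonometric Remez inequality [16, Thm. 5.1.2]. If a real trigonometric polynomial of degree at most $N$ has modulus at most one outside a fraction $a\le1/4$ of the period, then its modulus is at most $e^{CNa}$ everywhere.

Let $P\ge0$ be such a polynomial, with integral $\epsilon$ over the stopband. By Markov's inequality, $P\le\epsilon/\beta$ outside a set of measure $3\beta\le1/4$. Its integral over the passband is therefore at most $2\epsilon e^{CN\beta}$. This gives $\mathbf I-\mathbf T\succeq\frac13e^{-CN\beta}\mathbf I$.

The divergence between the two records is thus at most
$$\tfrac12\operatorname{tr}\big\{\mathbf T\big(\mathbf T+U(\mathbf I-\mathbf T)\big)^{-1}\big\}\le3N\beta e^{CN\beta}/U .$$
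By Pinsker's inequality it must be at least $1/2$, so $N\beta\ge c\log U$. ∎

Two limitations remain. When the term in $\log p$ dominates, the upper and lower bounds differ by logarithmic factors in $d$ and $1/\rho$. Also, the construction behind $dL/\rho^2$ uses ill-conditioned spectra, so it does not exclude smaller sample sizes for fixed $U$.
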